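# Short Proofs For The Geometric Formulation of Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give short, self-contained proofs of both theorems in Balasubramanian's geometric formulation of Occam's razor. The first says that counting the distinguishable distributions in a parametric family produces Jeffreys prior. I replace the count by an integral of the multiplicity of a cover, which reduces the geometry to one pair of inequalities and also closes a gap in the original argument. The second says that the expansion of the log Bayesian posterior converges term by term to that of the log razor. I obtain both expansions as ordinary Taylor series, so that none of their coefficients has to be calculated.

## 1 Introduction

Bayes Rule penalizes a complicated model because such a model spends most of its prior weight on distributions that fit the data badly. In 1996 Balasubramanian gave this observation a geometric form.([1]) His paper contains two theorems. Theorem 4.1 of [1] identifies the prior that treats all distinguishable distributions alike. Theorem 6.1 of [1] shows that, under this prior, the log posterior of a model family follows a nonrandom quantity, the logarithm of the *razor*, at every order in the sample size. My purpose is to prove both with less machinery.

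Section 2 fixes the notation and describes the two ideas. Section 3 treats the counting theorem, where the simplification is greatest. The original proof estimates the number of balls on the boundary of a cube, passes to finite unions of cubes, and then decomposes measurable sets into cubes. I replace these steps by one lemma with a proof of a few lines. Section 4 treats the convergence theorem. Its probabilistic step is Balasubramanian's, and the saving there lies in the derivation of the expansion. Section 5 compares the arguments with earlier work on coverings and on Laplace's method. The proofs use only calculus, basic Lebesgue integration and the law of large numbers.

## 2 What Has To Be Shown?

As in [1], let a family of densities $\Pr(\cdot|\Theta)$ be parametrized by a single compact patch $\mathcal M\subset\mathbb R^d$, with Lebesgue measure $\mu$. The Fisher Information $J(\Theta)$ is measurable and everywhere nonsingular, and hence positive definite. Jeffreys prior has the density

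$$
\rho=\frac{\sqrt{\det J}}{V},\qquad V=\int_{\mathcal M}\sqrt{\det J}\,d\mu ,
\tag{1}
$$

where, as this formula requires, $0<V<\infty$.

Guided by hypothesis testing, Balasubramanian takes the *volume of indistinguishability* around $\Theta$, given $N$ observations, to be the ellipsoid

$$
\{\Theta+x:\ x^{T}J(\Theta)\,x\le r^2\},\qquad r=\sqrt{2\kappa/N}.
\tag{2}
$$

Here $\kappa=\ln[(1-\epsilon)/\beta^*]>0$, and $\epsilon,\beta^*$ are the two error levels of the test. He covers $\mathcal M$ by such ellipsoids and gives them equal weights. The first task is to show that the resulting measure has density $\rho$ in the limit. The idea is that the total volume of a collection of balls is the integral of the number of balls over each point. Integrals add exactly over disjoint sets, whereas the numbers of balls meeting those sets do not.

Next let $E=\{e_1,\dots,e_N\}$ be drawn independently from a density $t$ of finite entropy $h(t)$. The density $t$ need not belong to the family. With $D$ the relative entropy, the negative log razor and its empirical counterpart are

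$$
\chi_N=-\ln\int e^{-ND(t\|\Theta)}\rho\,d\mu,\qquad
\chi_E=-\ln\int\Pr(E|\Theta)\,\rho\,d\mu-Nh(t).
\tag{3}
$$

The second task is to compare their expansions in $1/N$. The idea is that, once rescaled about its peak, such an integral is a smooth even function of $N^{-1/2}$.

## 3 Counting On Parameter Manifolds

### 3.1 Covers And Their Density

Let $r$ run through a sequence tending to zero, and let $C_r$ be a cover of $\mathbb R^d$ by closed balls of radius $r$ and volume $v(r)$. Write $n_r(H)$ for the number of these balls that meet a set $H$. The covers have *density* $\Delta\in(0,\infty)$ if, for closed coordinate cubes $S$ of side $L$,

$$
\frac{v(r)\,n_r(S)}{\mu(S)}\longrightarrow\Delta\qquad\text{as } r/L\to0 .
\tag{4}
$$

The limit is uniform over the cubes and the covers, which is how it is used in [1]. Some uniformity is indispensable. Adding finitely many balls to each $C_r$ can bias the counts on $\mathcal M$ without changing any density at infinity.

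The covers in [1] have the least possible density. I allow any $\Delta$, so that the dilates of any periodic cover will also serve.

### 3.2 A Difficulty With Measurable Sets

We cannot expect $v(r)n_r(G)\to\Delta\mu(G)$ for every measurable $G$. For example, the rational points of a cube have measure zero, yet they meet every ball inside the cube. The construction therefore approximates $G$ from within.

**Definition 1.** A *regular sequence* of a set $G$ of finite measure is a sequence of measurable sets $H_k\subseteq G$ such that $\mu(G\setminus H_k)\to0$ and, for each $k$, $v(r)n_r(H_k)\to\Delta\mu(H_k)$ as $r\to0$.

The substance of the counting theorem is that regular sequences exist. Lemma 4.2 of [1] argues that $G$ differs by a null set from the closure of its interior, and then fills this set with cubes. That argument fails for a Cantor set of positive measure, which contains no cube. We will use compact subsets of $G$ instead.

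### 3.3 How To Count By Integrating

**Lemma 3.1.** *If the covers $C_r$ have density $\Delta$, then $v(r)\,n_r(H)\to\Delta\,\mu(H)$ for every compact $H\subset\mathbb R^d$.*

**Proof:** Let $\varphi_r(x)$ be the number of balls of $C_r$ that contain $x$. Choose $\tau>0$ so that the ratio in (4) is at most $\Delta+1$ when $r/L=\tau$. Every point lies in a cube of side $r/\tau$, so $\varphi_r\le B$, where $B=(\Delta+1)/(\tau^dv(1))$ does not depend on $r$.

A ball that meets $H$ lies in the closed $2r$-neighbourhood $H^{2r}$ of $H$. Adding up volumes gives

$$
\int_H\varphi_r\,d\mu\;\le\;v(r)\,n_r(H)\;\le\;\int_{H^{2r}}\varphi_r\,d\mu .
\tag{5}
$$

The two ends differ by at most $B\,\mu(H^{2r}\setminus H)$, which tends to zero because $H$ is compact. So the assertion for $H$ is equivalent to

$$
\int u\,(\varphi_r-\Delta)\,d\mu\longrightarrow0
\tag{6}
$$

with $u=1_H$. By (4), then, (6) holds for indicators of cubes and for their linear combinations. These are dense in $L^1(\mathbb R^d)$, and the integral in (6) is bounded in absolute value by $(B+\Delta)\|u\|_1$. Hence (6) holds for every $u\in L^1$, and in particular for $1_H$. $\Box$

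We can now state the construction of [1] and evaluate it. A *step map* is a function that is constant on each piece of a finite measurable partition of $\mathcal M$.

**Definition 2.** Let $f$ and $J$ be step maps, with values $f_p$ and $J_p$ on the pieces $K_p$ of a common partition, and let $I\subseteq\mathcal M$ be measurable. The linear map $A_p=J_p^{1/2}$ turns the ellipsoids (2) belonging to $K_p$ into balls of radius $r$. Take covers of density $\Delta$, and regular sequences $H_{pIk}$ of $A_p(K_p\cap I)$ and $H_{pk}$ of $A_pK_p$. The *counting integral* is

$$
\int_I f\,d\gamma=\lim_{k\to\infty}\lim_{N\to\infty}
\frac{\sum_p f_p\,n_r(H_{pIk})}{\sum_p n_r(H_{pk})},
\tag{7}
$$

followed by the limits $\epsilon\to0$ and $\beta^*\to1$.

**Definition 3.** For measurable $J$, take the limit of (7) along positive definite step maps $J^{(m)}$ that converge to $J$ in measure, with $\sqrt{\det J^{(m)}}$ uniformly integrable. Then extend from step maps $f$ by completion in $L^1(\gamma)$.

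Uniform integrability makes explicit what the completion step of [1] takes for granted. (See Section 5.1.)

**Theorem 3.1** (Theorem 4.1 of [1]). *Let $J$ be measurable and everywhere positive definite, with $0<V<\infty$. The regular sequences and step approximations required by Definitions 2 and 3 exist. For every choice of them the limits exist and define the same probability measure $\gamma$. This measure is absolutely continuous with respect to $\mu$, and*

$$
\int_I f\,d\gamma=\frac{\int_I f\sqrt{\det J}\,d\mu}{\int_{\mathcal M}\sqrt{\det J}\,d\mu}
\tag{8}
$$

*for every measurable $I$ and every measurable $f$ for which either side is defined.*

**Proof:** A set of finite measure has compact subsets whose measures approach its own. By Lemma 3.1 these form a regular sequence.

Suppose that $f$ and $J$ are step maps, and take any regular sequences. Multiply the numerator and denominator of (7) by $v(r)/\Delta$. By Definition 1 their iterated limits are $\sum_p f_p\,\mu(A_p(K_p\cap I))$ and $\sum_p\mu(A_pK_p)>0$. Since $A_p$ multiplies measure by $\sqrt{\det J_p}$, the quotient is (8). It involves neither $\epsilon$ nor $\beta^*$.

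For measurable $J$, list a dense sequence $Q_1,Q_2,\dots$ of positive definite matrices, starting with the identity. Among the $Q_i$ with $i\le m$ and $\det Q_i\le1+\det J(\Theta)$, let $J^{(m)}(\Theta)$ be the one nearest to $J(\Theta)$, breaking ties by index. Then $J^{(m)}\to J$ pointwise and $\sqrt{\det J^{(m)}}\le1+\sqrt{\det J}$, so this sequence satisfies Definition 3.

Along any sequence satisfying Definition 3, convergence in measure and uniform integrability give $\sqrt{\det J^{(m)}}\to\sqrt{\det J}$ in $L^1$. So (8) passes to the limit for step maps $f$. This says that $d\gamma=\rho\,d\mu$, which gives (8) for general $f$. $\Box$

## 4 Asymptotics of The Razor And The Posterior

### 4.1 The Expansion As A Taylor Series

Both quantities in (3) have the form $-\ln\int e^{-\lambda g}d\gamma$ at $\lambda=N$. Their expansions in [1] are formed by holding $g$ fixed and expanding the contribution of its minimum in powers of $1/\lambda$. I isolate that contribution with a smooth cutoff.

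**Lemma 4.1.** *Let $U\subset\mathcal M$ be an open ball on which $\rho$ and $g$ are smooth and the Hessian satisfies $g''[u,u]\ge2c|u|^2$, with $c>0$. Let $a\in U$ be a critical point of $g$. Let $\psi$ be smooth, with values in $[0,1]$ and compact support in $U$, and equal to $1$ near $a$. Then for every $m\ge0$, as $\lambda\to\infty$,*

$$
-\ln\int\psi\,e^{-\lambda g}\,d\gamma
=\lambda g(a)+\frac d2\ln\lambda+\sum_{k=0}^m\frac{\Phi_k}{\lambda^k}+O(\lambda^{-m-1}).
\tag{9}
$$

*Each $\Phi_k$ is a continuous function of $a$ and of finitely many derivatives of $g$ at $a$, on the set where $g''(a)$ is positive definite. It does not depend on $U$ or $\psi$.*

**Proof:** Put $s=\lambda^{-1/2}$ and $\Theta=a+su$. By Taylor's formula with integral remainder, the integral in (9) equals $s^de^{-\lambda g(a)}Z(s)$, where

$$
Z(s)=\int_{\mathbb R^d}(\psi\rho)(a+su)\,
\exp\Big(-\int_0^1(1-y)\,g''(a+ysu)[u,u]\,dy\Big)\,du .
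\tag{10}
$$

The integrand, taken to be zero when $a+su\notin U$, is smooth for all real $s$, including $s=0$. Wherever it is nonzero, the exponential is at most $e^{-c|u|^2}$, and the points $a+ysu$ lie in the convex hull of the support of $\psi$, a compact subset of $U$. Each differentiation in $s$ brings down at most three powers of $u$. So the $j$th derivative of the integrand is bounded, for all $s$, by

$$
C_j\,(1+|u|)^{3j}e^{-c|u|^2}.
\tag{11}
$$

Thus $Z$ is smooth and may be differentiated under the integral sign. The substitution $u\mapsto-u$ shows that $Z$ is even, and

$$
Z(0)=\rho(a)\,(2\pi)^{d/2}\big/\sqrt{\det g''(a)}>0 .
\tag{12}
$$

Taylor's theorem for the even function $-\ln Z$ now gives (9), with $\Phi_k=-(\ln Z)^{(2k)}(0)/(2k)!$.

Finally, $Z^{(j)}(0)$ is the integral of $e^{-g''(a)[u,u]/2}$ times a fixed polynomial in $u$ and in the derivatives of $g$ and $\rho$ at $a$. By dominated convergence it is continuous in these data. Since $Z(0)>0$, the same is true of $\Phi_k$. $\Box$

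If $g\ge g(a)+b$ wherever $\psi\ne1$, with $b>0$, then removing the cutoff adds at most $e^{-\lambda(g(a)+b)}$ to the integral. This changes (9) by

$$
O(\lambda^{d/2}e^{-\lambda b}),
\tag{13}
$$

which is the exponentially small contribution discarded in [1].

The series in [1] comes from expanding the rescaled integrand in powers of $s$ and integrating term by term, so its coefficients are the $\Phi_k$. For example, (12) gives the constant term found there:

$$
\Phi_0=-\frac12\ln\frac{\det J(a)}{\det g''(a)}-\ln\frac{(2\pi)^{d/2}}{V}.
$$

### 4.2 Convergence To The Razor

Write

$$
\ell(e,\Theta)=-\ln\Pr(e|\Theta)-h(t),\qquad
g_N(\Theta)=\frac1N\sum_{i=1}^N\ell(e_i,\Theta),\qquad
g_*(\Theta)=D(t\|\Theta),
$$

so that $\chi_E=-\ln\int e^{-Ng_N}d\gamma$ and $\chi_N=-\ln\int e^{-Ng_*}d\gamma$. We need the following hypotheses, all of which are used in [1].

1. The function $g_*$ is minimized at an interior point $\Theta^*$, and is bounded away from its minimum outside each neighbourhood of $\Theta^*$. Both $g_*$ and $J$ are smooth near $\Theta^*$, and $g_*''(\Theta^*)$ is positive definite.
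2. The maximum likelihood estimator $\hat\Theta$ converges to $\Theta^*$ in probability.
3. The functions $\ell(e,\cdot)$ are smooth on a common neighbourhood of $\Theta^*$. For each multi-index $\alpha$, including $\alpha=0$, the family $\partial^\alpha\ell(e,\cdot)$ indexed by $e$ is equicontinuous at $\Theta^*$.
4. Derivatives commute with expectation at $\Theta^*$, that is, $E_t[\partial^\alpha\ell(e,\Theta^*)]=\partial^\alpha g_*(\Theta^*)$.

Let $d_{-1}=g_*(\Theta^*)$, and for $k\ge0$ let $d_k$ be the coefficient $\Phi_k$ of $g_*$ at $\Theta^*$. Define $c_k$ in the same way from $g_N$ at $\hat\Theta$. The proof below shows that the $c_k$ are defined with probability tending to one. The term $(d/2)\ln N$ is common to the two expansions. The remaining terms of orders $k$ through $k'$ are

$$
T_E(k,k')=\sum_{j=k}^{k'}\frac{c_j}{N^j},\qquad
T_N(k,k')=\sum_{j=k}^{k'}\frac{d_j}{N^j}.
$$

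**Theorem 4.1** (Theorem 6.1 of [1]). *Under hypotheses 1–4, for all integers $k'\ge k\ge-1$,*

$$
N^k\,|T_E(k,k')-T_N(k,k')|\longrightarrow0\quad\text{in probability.}
$$

**Proof:** For each $\alpha$,

$$
|\partial^\alpha g_N(\hat\Theta)-\partial^\alpha g_*(\Theta^*)|
\le\sup_e|\partial^\alpha\ell(e,\hat\Theta)-\partial^\alpha\ell(e,\Theta^*)|
+|\partial^\alpha g_N(\Theta^*)-\partial^\alpha g_*(\Theta^*)| .
\tag{14}
$$

The first term on the right tends to zero in probability by hypotheses 2 and 3. The second does so by hypothesis 4 and the law of large numbers. In particular, with probability tending to one, $\hat\Theta$ is an interior minimum of $g_N$ near $\Theta^*$ with positive definite Hessian, and Lemma 4.1 applies to it. The continuity in that lemma, together with the case $\alpha=0$ of (14), gives $c_j\to d_j$ in probability for every $j\ge-1$. The quantity in the theorem is at most $\sum_{j=k}^{k'}|c_j-d_j|$. $\Box$

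## 5 Relationships To Earlier Work

### 5.1 The Completion Step

The proof in [1] approximates $J$ by step maps in $L^1$ and asserts that the corresponding volumes converge to $V$. Given convergence in measure, that assertion is equivalent, by Scheffé's lemma, to the uniform integrability in Definition 3. So Theorem 3.1 includes every approximation for which the original step is valid.

For $d\le2$ the condition follows from entrywise $L^1$ convergence, because $\sqrt{\det J}\le1+\operatorname{Tr}J$. For $d\ge3$ it cannot be omitted. Let $J$ be the identity on the unit cube, and obtain $J^{(m)}$ by multiplying $J$ by $m^{2/d}$ on a corner cube of volume $1/m$. Then $J^{(m)}\to J$ in $L^1$, but in the limit half of the normalized measure sits at the corner.

### 5.2 Coverings And Uniform Priors

Both theorems, and the construction in Section 3.3, are due to Balasubramanian. His later account [2] gives a heuristic version of the counting argument and refers to [1] for the proof. I know of no other proof for this construction with measurable $J$. Dembski defined uniform probabilities on metric spaces through finite nets, and Ghosal, Ghosh and Ramamoorthi obtained Jeffreys prior for regular families from Hellinger packing numbers.([3], [4]) These constructions differ from the one considered here.

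The interpretation of covering density as average multiplicity is classical.([5]) The last step of Lemma 3.1 is the usual test for weak-$*$ convergence in $L^\infty$. What I add is the observation that the inequalities (5) connect these two facts, once for cubes and once for compact sets, and that nothing more is needed.

Finding the *smallest* cover of a given set is a related and harder problem. Its asymptotics go back to Kolmogorov and Tikhomirov for Jordan measurable sets, and were extended to all compact sets by Anderson, Reznikov, Vlasiuk and White and by Cohn and Salmon.([6], [7], [8]) Lemma 3.1 neither uses nor replaces those results.

### 5.3 Laplace's Method

Rigorous posterior expansions were given by Johnson and by Kass, Tierney and Kadane.([9], [10]) The closest precedent for the proof of Lemma 4.1 is the work of Katsevich, who Taylor expands the rescaled integral in $N^{-1/2}$ and obtains much finer bounds, valid in growing dimension.([11]) The treatments in [10] and [11] divide the domain at a radius that shrinks with $N$. Here a fixed smooth cutoff and the integral remainder, the device of Hadamard's lemma, let the single bound (11) control the whole neighbourhood. The expansion itself is classical.

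Inequality (14), followed by an appeal to continuity, is the argument of [1] and [2]. Lemma 4.1 removes what precedes that argument in those papers: the infinite Taylor series of the exponent, the auxiliary source, the exponentiated differential operator, and the description of the coefficients as contractions with the inverse Hessian.

The same proof also controls the remainder of $\chi_E$, which Theorem 4.1 does not address. Suppose in addition that for each neighbourhood $W$ of $\Theta^*$ there is a $b>0$ such that $g_N\ge g_N(\hat\Theta)+b$ outside $W$, with probability tending to one. Fix $m$, and apply (14) with an arbitrary point near $\Theta^*$ in place of $\hat\Theta$. This yields a fixed ball $U$ about $\Theta^*$ on which, with probability tending to one, $g_N''$ has a fixed positive lower bound and the derivatives of $g_N$ up to order $2m+4$ have a fixed upper bound.

Choose one cutoff $\psi$ in $U$, equal to $1$ near $\Theta^*$. On this event the constants in (11) for $j\le2m+2$ are nonrandom, and $Z(0)$ has a nonrandom positive lower bound. Hence $Z\ge Z(0)/2$ on a fixed interval about zero, and the Taylor remainder in (9) is uniform. We may therefore set $\lambda=N$ in (9) and (13), which gives

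$$
\chi_E=\frac d2\ln N+\sum_{k=-1}^m\frac{c_k}{N^k}+O_P(N^{-m-1}).
$$

## 6 Conclusion

Each theorem rests on one elementary fact. The multiplicity of a fine cover is bounded and converges weakly to a constant, so counting volumes of indistinguishability measures Fisher volume, whether or not the cover is optimal. A Laplace integral rescaled about its peak is smooth in the width of the peak, so its coefficients vary continuously with the function in the exponent. The first fact gives Jeffreys prior. The second, with the law of large numbers, gives the term by term convergence of the log posterior to the log razor.
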